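\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}

\title{On memoryless predefined-time consensus protocols for undirected dynamic networks of agents of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives autonomous, memoryless protocols with which identical agents of arbitrary order reach average consensus before a time chosen by the user. The network may switch arbitrarily within a finite family of connected undirected graphs, and each agent uses only the full states of its neighbors relative to its own. The design needs an upper bound on the number of agents and a lower bound on the connectivity. The result extends a theorem of Aldana-L\'opez et al.\ from single integrators to all controllable linear agents, and controllability is necessary. It also removes the Jensen-type inequality that was imposed on the nonlinear coupling, and it allows matched Lipschitz nonlinearities and matched disturbances with known bounds. The coupling acts on a nonlinear surface whose distance from linearity is of order $1/n$, where $n$ is the number of agents. For double integrators we prove that such a restriction is unavoidable at high gain: every continuous, odd, nonlinear surface $\dot e+\phi(e)$ fails on sufficiently large switching networks, and the order $1/n$ is sharp. An application to time-varying formation control is included.
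\end{abstract}

\end{frontmatter}

\section{Introduction}

In a consensus problem, a group of agents must bring their states together while each of them interacts only with its neighbors. For single integrators, linear protocols converge asymptotically to the average of the initial states, even if the topology switches among connected undirected graphs~\cite{OM}. Nonlinear protocols converge in finite time~\cite{WX}, or in fixed time, which means that the settling time is bounded independently of the initial states~\cite{PPS}. When that bound is a parameter $T_c$ of the protocol, the convergence is called predefined-time.

The closest earlier work is that of Aldana-L\'opez, G\'omez-Guti\'errez, Jim\'enez-Rodr\'iguez, S\'anchez-Torres and Loukianov~\cite{source}. For single integrators and unit weights, their first protocol is
\begin{equation}\label{eq:old}
u_i=\kappa\sum_{j\in\mathcal N_i(t)}(x_j-x_i)^{-1}\,\Omega(|x_j-x_i|),
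\end{equation}
where $\Omega$ is increasing and satisfies a Jensen-type inequality and an integral condition. Their main theorem gives a gain $\kappa$ for which the average is reached by time $T_c$ under arbitrary switching among connected graphs. Disturbances are treated in~\cite{robust}, and distributed optimization in~\cite{DV}. The protocol~\eqref{eq:old} needs no clock, no internal state, no messages and no absolute measurements.

For agents of higher order, the results known to us give up one of these features or assume a static network. Some use absolute velocities~\cite{LDL}, the inputs of the neighbors~\cite{Zuo}, or distributed observers~\cite{ZTDD}. Homogeneous protocols have been analyzed on static graphs~\cite{WH,LPZ}. High-order exact dynamic consensus~\cite{EDCHO,chains} injects the coupling into every equation of an integrator chain. This is possible for an estimator, but not for an agent that is actuated only at the end of the chain.

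A different approach uses time-varying gains, see for instance~\cite{Tran}. Such gains are singular at the deadline and require the agents to share a time reference.

\section{Contribution}

We prove that all the features of~\eqref{eq:old} listed above can be kept for agents of any order, on networks that switch arbitrarily among finitely many connected undirected graphs. Theorem~\ref{th:main} gives explicit parameters for predefined-time average consensus of integrator chains with matched Lipschitz nonlinearities and matched disturbances. As a consequence, the problem is solvable for linear agents if and only if they are controllable (Corollary~\ref{cor:linear}). To our knowledge, this is new already for double integrators. No Jensen-type inequality is required. For single integrators and unit weights the protocol reduces to~\eqref{eq:old}, and for convex $\Omega$ the gain obtained here is never larger than the one in~\cite{source} (Remark~\ref{rem:first}).

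The natural extension of~\eqref{eq:old} to double integrators would apply the coupling, with a large gain, to a standard terminal surface such as $\dot e+|e|^{1/2}\sign(e)$. Theorem~\ref{th:negative} shows that this fails under switching once the network is large enough, and that the same holds for every continuous, odd, nonlinear surface $\dot e+\phi(e)$. We therefore use a surface whose slope varies slowly with the size of the error. For double integrators, the two theorems determine the admissible rate of variation up to a constant factor.

Several ingredients come from earlier work. Error-dependent scaling of a linear feedback underlies the implicit Lyapunov function method~\cite{PEP}, and exponents close to one appear in~\cite{BB}. Partial sums of sorted states were used for consensus in~\cite{HT}. The relay term that rejects disturbances is as in~\cite{CCR,robust}. The additional difficulty in a network is that every edge selects a different scale, and that the edges change.

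Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the protocol, its analysis and the negative result. Section~\ref{sec:formation} treats formation control, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

All graphs are undirected and have the vertex set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. A graph $\mathcal X$ is given by weights $a_{ij}=a_{ji}\ge0$, which are positive exactly on its edges. Its Laplacian is $\mathcal Q(\mathcal X)$.

\begin{definition}
A dynamic network $\mathcal X_{\sigma(t)}$ consists of a finite family $\mathcal F$ of graphs and a measurable signal $\sigma$ that selects one of them at each $t\ge t_0$. The weights of the selected graph are written $a_{ij}(t)$.
\end{definition}

No dwell time is imposed. The graphs in $\mathcal F$ are always assumed to be connected. The letter $U$ denotes a nonempty proper subset of $\mathcal V$. Connectivity is measured by
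\begin{equation}\label{eq:chi}
\chi=\min_{\mathcal X\in\mathcal F}\ \min_U\ \frac{n}{|U|(n-|U|)}\sum_{i\in U,\ j\notin U}a_{ij}>0 .
\end{equation}
The quantity minimized is the Rayleigh quotient of $\mathcal Q(\mathcal X)$ at the centered indicator vector of $U$. Hence $\chi\ge\lambda$, where $\lambda=\min_{\mathcal X\in\mathcal F}\lambda_2(\mathcal Q(\mathcal X))$ is the least algebraic connectivity. For unit weights, $\chi\ge4/n$.

For $y\in\mathbb R^n$ with mean $\bar y$, let $\osc y=\max_iy_i-\min_iy_i$ and
\begin{equation}\label{eq:G}
M_U(y)=\frac{2n}{|U|(n-|U|)}\sum_{i\in U}(y_i-\bar y),\qquad G(y)=\max_U M_U(y).
\end{equation}
Since $M_{\mathcal V\setminus U}=-M_U$, the function $G$ is a seminorm. Its properties are collected in Lemma~\ref{lem:G} in the appendix.

\subsection{Fixed-time consensus with a predefined bound}

\begin{definition}
A protocol achieves \emph{predefined-time consensus with bound $T_c$} if the following holds for every switching signal, every admissible disturbance and every initial state. All solutions extend to $[t_0,\infty)$ and satisfy $x_1(t)=\dots=x_n(t)$ for $t\ge t_0+T_c$, and the consensus set is uniformly Lyapunov stable. It achieves \emph{average} consensus if, in addition, the inputs satisfy $\sum_iu_i=0$.
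\end{definition}

For unperturbed linear agents, the last condition implies that the common trajectory is the free response from the average of the initial states.

The protocols below are sums of terms $a_{ij}\Psi(s_{ij})$, where $s_{ij}=-s_{ji}$ is continuous in the state and $\Psi$ is odd and locally bounded. If $\Psi$ is discontinuous, $\Psi(s_{ij})$ may take any value in the closed convex hull of the limit values of $\Psi$ at $s_{ij}$, with opposite choices for $ij$ and $ji$. Solutions of this differential inclusion exist locally, can be continued while they are bounded, and include all Filippov solutions~\cite{Filippov}. Uniqueness is not needed.

\section{Main Result}\label{sec:main}

The state $x_i$ of agent $i$ consists of $p$ integrator chains, of lengths $r_1,\dots,r_p$, and we put $r=\max_c r_c$. The $c$-th chain obeys
\begin{equation}\label{eq:agent}
\dot x^c_{i,l}=x^c_{i,l+1}\quad(1\le l<r_c),\qquad
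\dot x^c_{i,r_c}=u_i^c+f^c(t,x_i)+\Delta_i^c(t).
\end{equation}

\begin{assumption}\label{as:f}
The functions $f$ and $\Delta_i$ are measurable in $t$, and $f(t,0)$ and $\Delta_i(t)$ are locally bounded. There are known constants $K,\delta\ge0$ such that
\[
\|f(t,x)-f(t,x')\|_\infty\le K\|x-x'\|_\infty,\qquad \|\Delta_i(t)-\Delta_j(t)\|_\infty\le\delta .
\]
\end{assumption}

The design uses two scalar functions.

\begin{definition}\label{def:functions}
\emph{(i)} A \emph{coupling function} is a function $\psi:(0,\infty)\to(0,\infty)$, bounded on bounded sets, such that $z\psi(z)$ is nondecreasing and $\int_0^\infty dz/\psi(z)=1$.

\emph{(ii)} For $0<\eta\le1$, an \emph{$\eta$-slow rate} is a function $\omega:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:slow}
|\ln\omega(z)-\ln\omega(z')|\le\eta\,|\ln z-\ln z'|\quad\text{for all }z,z'>0,\qquad \int_0^\infty\frac{dz}{z\,\omega(z)}=1 .
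\end{equation}
\end{definition}

\begin{remark}
Let $\Omega$ be a predefined-time consensus function in the sense of~\cite{source}. The one-variable case of the inequality imposed there gives $\int_0^\infty z\,dz/\Omega(z)<\infty$. Thus a constant multiple of $\Omega(z)/z$ is a coupling function, provided that it is bounded near the origin. This includes all the examples in~\cite{source}.
\end{remark}

\begin{lemma}\label{lem:rate}
Let $0<\eta\le1$.

\emph{(i)} If $\omega$ is an $\eta$-slow rate, then $z\omega(z)$ is nondecreasing and $\omega\ge2/\eta$.

\emph{(ii)} For every coupling function $\psi$ there is an $\eta$-slow rate $\omega$ with $\psi(z)\ge\frac{\eta}{6}z\omega(z)$ for all $z>0$. In particular, $\psi(z)\ge z/3$.
\end{lemma}

\begin{proof}
Let $J(z,\zeta)=\min\{z/\zeta,\zeta/z\}^\eta$. This kernel is symmetric, and $\int_0^\infty J(z,\zeta)\,d\zeta/\zeta=2/\eta$.

(i) Monotonicity follows from~\eqref{eq:slow} and $\eta\le1$. Also $1/\omega(\zeta)\ge J(z,\zeta)/\omega(z)$, and integration against $d\zeta/\zeta$ gives $1\ge2/(\eta\,\omega(z))$.

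(ii) Define
\[
\frac1{\omega(z)}=\frac\eta2\int_0^\infty J(z,\zeta)\,\frac{d\zeta}{\psi(\zeta)} .
\]
Replacing $z$ by $z'$ changes $J$ by at most the factor $\max\{z/z',z'/z\}^\eta$, which gives the first part of~\eqref{eq:slow}. Tonelli's theorem gives the second. For $\zeta\le z$ we have $1/\psi(\zeta)\ge\zeta/(z\psi(z))$. Therefore
\[
\frac1{\omega(z)}\ge\frac{\eta}{2z\psi(z)}\int_0^z(\zeta/z)^\eta\zeta\,d\zeta
=\frac{\eta z}{2(2+\eta)\psi(z)}\ge\frac{\eta z}{6\psi(z)} .
\]
The last claim follows from $\omega\ge2/\eta$.
\end{proof}

We now construct the protocol. Let $T_c>0$, let $\bar n\ge n$ be a bound on the number of agents, and let $\omega$ be an $\eta$-slow rate with $(r-1)\eta<1$. Put
\begin{equation}\label{eq:h}
R=4\cdot3^{r-1}\bar n,\qquad w(\rho)=\frac{4\,\omega(\rho)}{T_c},\qquad h_j(\rho)=\frac{R\rho}{w(\rho)^j}\quad(0\le j<r).
\end{equation}
For $\rho>\rho'$, \eqref{eq:slow} gives $h_j(\rho)/h_j(\rho')\ge(\rho/\rho')^{1-j\eta}$. Hence, with $h_j(0)=0$, each $h_j$ is an increasing homeomorphism of $[0,\infty)$. For $q\le r$ and $e\in\mathbb R^q$, define the surface
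\begin{equation}\label{eq:s}
s_q(e)=e_q+\sum_{l=1}^{q-1}\binom{q-1}{l-1}w(\rho_e)^{q-l}e_l,\qquad
\rho_e=\max_{l<q}h_{q-l}^{-1}(|e_l|).
\end{equation}
The sum is taken to be zero if $q=1$ or $\rho_e=0$. The function $s_q$ is odd. It is continuous because $|w(\rho_e)^{q-l}e_l|\le R\rho_e$ for $l<q$. Given a coupling function $\psi$ and gains $\kappa>0$ and $\ell\ge0$, the protocol is
\begin{equation}\label{eq:protocol}
u_i^c=\sum_{j=1}^na_{ij}(t)\,\Psi\big(s_{r_c}(x^c_j-x^c_i)\big),\qquad
\Psi(z)=\big(\kappa\psi(|z|)+\ell\big)\sign(z),\quad\Psi(0)=0 .
\end{equation}

\subsection{Predefined-time average consensus for agents of arbitrary order}

The rate $\omega$ must vary slowly enough that
\begin{equation}\label{eq:eta}
(r-1)\,\eta\le\frac{3}{6^r\,\bar n}.
\end{equation}
Each edge evaluates $w$ at its own scale $\rho_e$. The next lemma bounds the error made by using one common, larger scale on all edges.

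\begin{lemma}\label{lem:freeze}
Assume~\eqref{eq:eta}. Let $\rho>0$, $q\le r$ and $e\in\mathbb R^q$, with $|e_l|\le h_{q-l}(\rho)$ for all $l<q$. Then
\[
\Big|s_q(e)-\sum_{l=1}^{q}\binom{q-1}{l-1}w(\rho)^{q-l}e_l\Big|\le\rho .
\]
\end{lemma}

\begin{proof}
The left side is zero if $q=1$ or $\rho_e=0$. Otherwise $\tau=\rho_e/\rho$ lies in $(0,1]$. Fix $l<q$ and put $\alpha=(q-l)\eta<1$. By~\eqref{eq:slow}, $(w(\rho)/w(\rho_e))^{q-l}$ lies in $[\tau^\alpha,\tau^{-\alpha}]$, so it differs from $1$ by at most $\tau^{-\alpha}-1$. Using $\tau^{1-\alpha}\le(1-\alpha)\tau+\alpha$, we get
\[
\big|w(\rho_e)^{q-l}-w(\rho)^{q-l}\big|\,|e_l|
\le R\rho_e(\tau^{-\alpha}-1)=R\rho\,(\tau^{1-\alpha}-\tau)\le R\rho\,(q-l)\eta .
\]
Since $\sum_l\binom{q-1}{l-1}(q-l)=(q-1)2^{q-2}$, the total error is at most $R\rho\,(r-1)\eta\,2^{r-2}$. By~\eqref{eq:h} and~\eqref{eq:eta}, this is at most $\rho$.
\end{proof}

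\begin{theorem}[Predefined-time average consensus for agents of arbitrary order]\label{th:main}
Consider the agents~\eqref{eq:agent} under Assumption~\ref{as:f}, on a dynamic network formed by connected undirected graphs with $n\le\bar n$ vertices. Let $\psi$ be a coupling function and let $\eta\in(0,1]$ satisfy~\eqref{eq:eta}. Let $\omega$ be an $\eta$-slow rate and $\nu>0$ a constant with $\psi(z)\ge\nu z\omega(z)$ for all $z>0$. (By Lemma~\ref{lem:rate}, such a rate always exists with $\nu=\eta/6$.) If
\begin{equation}\label{eq:gain}
\kappa\ge\frac{R}{\nu\chi}\Big(\frac{2^{r+1}}{T_c}+K\bar T\Big),\qquad
\ell\ge\frac\delta\chi,\qquad\text{where }\ \bar T=\max\{1,T_c\}^{r-1},
\end{equation}
then~\eqref{eq:protocol} achieves predefined-time average consensus with bound $T_c$.
\end{theorem}

\begin{proof}
The terms for $ij$ and $ji$ in~\eqref{eq:protocol} cancel, so $\sum_iu_i=0$. We show that the disagreement stays in a set that shrinks to a point before time $t_0+T_c$.

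\emph{Step 1: scaled coordinates.}
Fix a solution and a number $\rho_0>0$. Let $\rho(t)$ solve
\[
\dot\rho=-\frac{\rho\,\omega(\rho)}{T_c}=-\frac{w(\rho)}4\,\rho,\qquad\rho(t_0)=\rho_0 .
\]
This function is used only in the analysis. It reaches zero at
\[
t_1=t_0+T_c\int_0^{\rho_0}\frac{dz}{z\omega(z)}<t_0+T_c .
\]
We work on $[t_0,t_1)$, for as long as the solution exists, and write $w=w(\rho(t))$.

Consider one chain, of length $q$, and omit its index $c$. For $1\le k,l\le q$ define $\xi_l,y_k\in\mathbb R^n$ and $b_k>0$ by
\[
\xi_{l,i}=\frac{x_{i,l}}{h_{q-l}(\rho)},\qquad
y_k=\sum_{l=1}^k\binom{k-1}{l-1}\xi_l,\qquad b_k=2^{q-k}\,3^{1-r}.
\]
By~\eqref{eq:slow}, $\ln h_{q-l}(\rho(t))$ is locally Lipschitz. Its derivative has the form $-w\theta_l(t)/4$, with $|\theta_l-1|\le(r-1)\eta\le1$. Let $g_i=f^c(t,x_i)+\Delta^c_i$. Almost everywhere,
\begin{equation}\label{eq:xi}
\dot\xi_l=w\,\xi_{l+1}+\frac w4\theta_l\xi_l\quad(l<q),\qquad
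\dot\xi_q=\frac{u+g}{R\rho}+\frac w4\theta_q\xi_q .
\end{equation}
Let $V(t)$ be the maximum of $M_U(y_k)/b_k$ over all chains, all $k$ and all $U$. This function is locally absolutely continuous, and its definition does not involve the graph.

\emph{Step 2: consequences of $V\le1$.}
Binomial inversion gives $\xi_l=\sum_{k=1}^l(-1)^{l-k}\binom{l-1}{k-1}y_k$. Since $G(y_k)\le Vb_k$, it follows that
\begin{equation}\label{eq:Gxi}
G(\xi_l)\le Vb_1(3/2)^{l-1}\le3^{q-r}V\le1 .
\end{equation}
Lemma~\ref{lem:rate}(i) gives $w\ge8/T_c$. Together with Lemma~\ref{lem:G}(i), this yields, in every chain and for all $i,j,l$,
\begin{equation}\label{eq:box}
|x_{i,l}-x_{j,l}|\le h_{q-l}(\rho)\le R\bar T\rho .
\end{equation}

\emph{Step 3: $\dot V\le0$ at almost every time at which $1/2\le V\le1$.}
Choose a chain, an index $k$ and a set $U$ that attain $V$. By Lemma~\ref{lem:max}, $\dot V=M_U(\dot y_k)/b_k$.

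Suppose first that $k<q$. By~\eqref{eq:xi} and Pascal's rule,
\[
\dot y_k=w\Big[y_{k+1}-\frac34y_k+\frac14\sum_{l=1}^k\binom{k-1}{l-1}(\theta_l-1)\xi_l\Big].
\]
Here $M_U(y_k)=Vb_k$ and $M_U(y_{k+1})\le Vb_k/2$. By~\eqref{eq:Gxi},
\[
\sum_{l=1}^k\binom{k-1}{l-1}G(\xi_l)\le Vb_1(5/2)^{k-1}=5^{k-1}Vb_k\le5^{r-2}Vb_k .
\]
Condition~\eqref{eq:eta} implies $(r-1)\eta\,5^{r-2}\le1$. Hence $M_U(\dot y_k)\le wVb_k\big(\frac12-\frac34+\frac14\big)=0$.

Suppose now that $k=q$, and let $i\in U$ and $j\notin U$. Since $U$ attains $G(y_q)=Vb_q$, Lemma~\ref{lem:G}(ii) gives
\[
\sum_{l=1}^q\binom{q-1}{l-1}w^{q-l}(x_{i,l}-x_{j,l})
=R\rho\,(y_{q,i}-y_{q,j})\ge\frac{R\rho\,Vb_q}{n}\ge2\rho .
\]
By~\eqref{eq:box} and Lemma~\ref{lem:freeze}, $s_q(x^c_i-x^c_j)\ge\rho$. For $z>0$, $\Psi(z)$ is bounded below by the continuous nondecreasing function $\kappa\nu z\omega(z)+\ell$. So the edge $ij$ contributes at most $-a_{ij}(\kappa\nu\rho\,\omega(\rho)+\ell)$ to $u_i$. Whichever graph is active, Lemma~\ref{lem:G}(iii) gives
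\[
M_U(u)\le-2\chi\big(\kappa\nu\rho\,\omega(\rho)+\ell\big).
\]
By Assumption~\ref{as:f} and~\eqref{eq:box}, $M_U(g)\le2\osc g\le2KR\bar T\rho+2\delta$. By~\eqref{eq:xi},
\[
\dot y_q=w\sum_{l=1}^{q-1}\binom{q-1}{l-1}\xi_{l+1}+\frac w4\sum_{l=1}^q\binom{q-1}{l-1}\theta_l\xi_l+\frac{u+g}{R\rho}.
\]
In view of~\eqref{eq:Gxi} and $|\theta_l|\le2$, the two sums contribute at most $w(2^{q-1}+2^{q-2})\le2^rw$ to $M_U(\dot y_q)$. Since $\omega\ge1$, \eqref{eq:gain} gives
\[
M_U(\dot y_q)\le2\omega(\rho)\Big(\frac{2^{r+1}}{T_c}+K\bar T-\frac{\kappa\nu\chi}{R}\Big)+\frac{2(\delta-\chi\ell)}{R\rho}\le0 .
\]

\emph{Step 4: conclusion.}
Since $h_j(\rho_0)\to\infty$ as $\rho_0\to\infty$, we can choose $\rho_0$ so that $V(t_0)\le1/2$. By Step~3, $V$ never exceeds $1/2$, so~\eqref{eq:box} holds throughout. The mean state is not affected by the inputs, and $f$ has linear growth, so the solution cannot escape on $[t_0,t_1]$. Letting $t\to t_1$ in~\eqref{eq:box} shows that the agents agree at $t_1$.

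At a time of agreement, $V=0$ for every choice of $\rho_0$. The argument can therefore be repeated from $t_1$ with an arbitrarily small $\rho_0$, on consecutive intervals of the same positive length. This gives $\|x_i-x_j\|_\infty\le R\bar T\rho_0$ on $[t_1,\infty)$. Hence the agreement persists.

Finally, for each $\rho_0>0$, the condition $V(t_0)\le1/2$ holds whenever the initial disagreement is below a threshold that depends only on $\rho_0$ and the design. The disagreement then never exceeds $R\bar T\rho_0$. This proves uniform stability.
\end{proof}

\begin{corollary}\label{cor:linear}
Consider the agents $\dot x_i=Ax_i+Bu_i$, with $B$ of full column rank. Let $\mathcal F$ be a finite family of connected undirected graphs, and let $T_c>0$. There is a continuous, autonomous, memoryless protocol that uses only relative states and achieves predefined-time average consensus with bound $T_c$ if and only if $(A,B)$ is controllable. In that case
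\[
x_i(t)=e^{A(t-t_0)}\,\frac1n\sum_{j=1}^nx_j(t_0)\qquad\text{for all $i$ and all }t\ge t_0+T_c .
\]
\end{corollary}

\begin{proof}
Let $(A,B)$ be controllable. By the Brunovsk\'y form~\cite{Brunovsky}, invertible linear changes of the state and of the input bring the agents to the form~\eqref{eq:agent}, with $\Delta_i=0$ and $f$ linear. The term $f$ is Lipschitz, so it need not be cancelled by absolute state feedback. Apply Theorem~\ref{th:main} with $\ell=0$ and a continuous $\psi$ that tends to zero at the origin, such as the one in Example~\ref{ex:double}. The mean state obeys $\dot{\bar x}=A\bar x$.

If $(A,B)$ is not controllable, there are a complex row vector $v\ne0$ and $\mu\in\mathbb C$ with $vA=\mu v$ and $vB=0$. Then $v(x_1-x_2)$ equals $e^{\mu(t-t_0)}$ times its initial value, for any inputs. If that value is nonzero, the agents never agree.
\end{proof}

\begin{example}\label{ex:double}
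Consider double integrators with $K=\delta=0$ and $\bar n=n$. For $0<\eta<1$, take
\[
\omega(z)=\frac2\eta\max\{z^\eta,z^{-\eta}\},\qquad\psi(z)=z\omega(z),\qquad\nu=1 .
\]
Then $s_2(e)=e_2+\phi_\eta(e_1)$, where
\begin{equation}\label{eq:phi}
\phi_\eta(z)=12n\max\big\{\zeta^{1/(1+\eta)},\zeta^{1/(1-\eta)}\big\}\sign(z),\qquad
\zeta=\frac{2|z|}{3n\eta T_c}.
\end{equation}
Condition~\eqref{eq:eta} reads $\eta\le1/(12n)$. For such $\eta$, the gains $\kappa=24n^2/T_c$ and $\ell=0$ meet the deadline under arbitrary switching among all connected graphs with unit weights, because $\chi\ge4/n$.
\end{example}

\begin{remark}\label{rem:first}
For single integrators with $K=\delta=0$, the gain can be reduced. Let $\psi$ be continuous and nondecreasing. This holds for $\psi(z)=\Omega(z)/z$ when $\Omega$ is convex and $\Omega(0)=0$. Lemmas~\ref{lem:G} and~\ref{lem:max} give $\frac{d}{dt}G(x)\le-2\chi\kappa\,\psi(G(x)/n)$ almost everywhere while $G(x)>0$. Integration shows that $\kappa\ge n/(2\chi T_c)$ suffices. For convex $\Omega$, the condition in~\cite{source} is $\kappa\ge\overline m^2/(\underline m\lambda T_c)$, where $\underline m$ and $\overline m$ are the least and greatest numbers of edges in $\mathcal F$. For unit weights and $\ell=0$ the two protocols coincide, and
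\[
\frac{n}{2\chi}\le\frac{n-1}{\lambda}\le\frac{\overline m^2}{\underline m\lambda}.
\]
For the family of all connected graphs with unit weights, the left side is at most $n^2/8$ and the right side is of order $n^5$.
\end{remark}

\begin{remark}
If $\psi(z)\to0$ as $z\to0$, the condition $\ell\ge\delta/\chi$ is necessary. Fix a graph and a set $U$ that attain~\eqref{eq:chi}, and let $\Delta^c$ be $\delta$ times the indicator vector of $U$. On an interval of agreement, $M_U(u^c+\Delta^c)=0$ almost everywhere, and each edge contributes at most $a_{ij}\ell$ in absolute value. Hence $2\delta\le2\chi\ell$.
\end{remark}

\subsection{Why the surface must depend on the size of the network}

For single integrators, any coupling function works once the gain is large enough. We now show that, for double integrators, a large gain cannot replace condition~\eqref{eq:eta}. In this subsection $x_i\in\mathbb R$ is a position, and
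\begin{equation}\label{eq:second}
\ddot x_i=\sum_{j=1}^na_{ij}(t)\,\Psi\big(\dot x_j-\dot x_i+\phi(x_j-x_i)\big),
\end{equation}
with $\Psi$ as in~\eqref{eq:protocol}. If $\phi$ is continuous, odd and not linear, it does not satisfy Cauchy's functional equation on $(0,\infty)$. So there are $\alpha,\beta>0$ with
\begin{equation}\label{eq:H}
H=\phi(\alpha)+\phi(\beta)-\phi(\alpha+\beta)\ne0 .
\end{equation}
The defect $H$ can be accumulated along a long path of the graph.

\begin{lemma}\label{lem:steer}
Let $\phi$ be odd and satisfy~\eqref{eq:H}. Let $L$ be an integer such that
\[
\gamma=\frac{L|H|}3-\max\{|\phi(\alpha)|,|\phi(\beta)|\}>0,
\]
and let $n\ge9(2L+1)$. Then there are $x^*\in\mathbb R^n$ with $\osc x^*=\alpha+\beta$, and a finite set $\mathcal P$ of pairs $(\mathcal T,v)$, each formed by a spanning tree $\mathcal T$ and a vector $v\perp\mathbf 1$, with the following properties.

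\emph{(i)} For every pair, $v_j-v_i+\phi(x_j^*-x_i^*)=0$ on every edge $ij$ of $\mathcal T$.

\emph{(ii)} For every $z\perp\mathbf 1$, some pair satisfies $z^Tv\le-\gamma\|z\|_2$.
\end{lemma}

\begin{proof}
Split the agents into three groups of at least $3(2L+1)$ members each. Let $x_i^*$ equal $-\alpha$, $0$ and $\beta$ on the first, second and third group. Consider all assignments of levels $k_i\in\{-L,\dots,L\}$ in which every group contains every level. For each assignment put $v_i=Hk_i-\phi(x_i^*)$.

The equation in (i) holds for two agents of the same level if one of them is in the second group. If $i$ is in the first group and $j$ is in the third, its left side is $H(k_j-k_i-1)$, which vanishes when $k_j=k_i+1$. These pairs of agents form a connected graph. Let $\mathcal T$ be one of its spanning trees.

Given $z$, assign the $2L+1$ levels, within each group, to the $2L+1$ agents with the smallest $|z_i|$. These agents carry at most one third of $\|z\|_1$. Give every other agent the level $-L\sign(Hz_i)$. Then
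\[
z^Tv\le\Big(\frac13-\frac23\Big)L|H|\,\|z\|_1+\max\{|\phi(\alpha)|,|\phi(\beta)|\}\,\|z\|_1=-\gamma\|z\|_1\le-\gamma\|z\|_2 .
\]
Finally, subtract its mean from each $v$. This affects neither (i) nor (ii).
\end{proof}

\begin{theorem}[Failure of a fixed nonlinear surface]\label{th:negative}
Let $\phi$ be continuous, odd and not linear, and let $\alpha,\beta,L,n$ be as in Lemma~\ref{lem:steer}. There are $\tau,\kappa_0>0$ with the following property. For every coupling function $\psi$ and all $\kappa\ge\kappa_0$ and $\ell\ge0$, there are a signal with dwell time $\tau$, switching among trees with unit weights, and a solution of~\eqref{eq:second} such that $\osc x(t)\ge(\alpha+\beta)/2$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
Take $x^*$, $\mathcal P$ and $\gamma$ from Lemma~\ref{lem:steer}, and write $z=x-x^*$. Put
\[
\varepsilon=\frac{\gamma}{4\sqrt n},\qquad G_0=\max_{\mathcal P}G(v),\qquad
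P=\varepsilon+2G_0,\qquad S=\max_{\mathcal P}\|v\|_2+\sqrt n\,P .
\]
Choose $d>0$ so that $\|z\|_2\le2d$ implies $\osc x\ge(\alpha+\beta)/2$ and
\begin{equation}\label{eq:cont}
|\phi(x_i-x_j)-\phi(x_i^*-x_j^*)|\le\frac{\varepsilon}{2n}\qquad\text{for all }i,j .
\end{equation}
Choose $\tau>0$ with $S\tau\le d/2$ and $S^2\tau\le\gamma d/2$, and let $\kappa_0=n^2P^2/(\varepsilon^2\tau)$.

Start from $x=x^*$ and $\dot x=0$. Since the inputs sum to zero, $z$ and $\dot x$ stay orthogonal to $\mathbf 1$. We construct the signal and the solution inductively so that, at each time $t_0+k\tau$,
\begin{equation}\label{eq:induction}
\|z\|_2\le d,\qquad G(\dot x)\le\varepsilon+G_0 .
\end{equation}
Suppose that~\eqref{eq:induction} holds at one such time, and let $z^0$ be the value of $z$ there. Select $(\mathcal T,v)\in\mathcal P$ with $v^Tz^0\le-\gamma\|z^0\|_2$, and use $\mathcal T$ during the next interval of length $\tau$. Let $\tilde v=\dot x-v$. Initially $G(\tilde v)\le P$. Also $\|\tilde v\|_2\le\sqrt n\,G(\tilde v)$, because $\tilde v\perp\mathbf 1$.

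Suppose that $\|z\|_2\le2d$ and $G(\tilde v)\ge\varepsilon$, and let $U$ attain $G(\tilde v)$. Consider an edge of $\mathcal T$ with $i\in U$ and $j\notin U$. By Lemma~\ref{lem:steer}(i), \eqref{eq:cont} and Lemma~\ref{lem:G}(ii),
\[
\dot x_i-\dot x_j+\phi(x_i-x_j)\ge\tilde v_i-\tilde v_j-\frac{\varepsilon}{2n}\ge\frac{\varepsilon}{2n}.
\]
By Lemma~\ref{lem:rate}(ii), the value of $\Psi$ at this argument is at least $\kappa\varepsilon/(6n)$. Since $\chi\ge4/n$, Lemmas~\ref{lem:G}(iii) and~\ref{lem:max} give $\frac d{dt}G(\tilde v)\le-\kappa\varepsilon/n^2$ at almost every such time.

Consequently $G(\tilde v)\le P$ and $\|\dot x\|_2\le S$ for as long as $\|z\|_2\le2d$. Since $d+S\tau<2d$, these bounds hold on the whole interval. Moreover, $G(\tilde v)\le\varepsilon$ after a time of at most $n^2P/(\kappa\varepsilon)\le\varepsilon\tau/P\le\tau$. This restores the second condition in~\eqref{eq:induction}. It also shows that the integral of $\|\tilde v\|_2$ over the interval is at most $2\sqrt n\,\varepsilon\tau=\gamma\tau/2$.

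The final value $z^1$ of $z$ therefore satisfies $\|z^1-z^0-\tau v\|_2\le\gamma\tau/2$ and $\|z^1-z^0\|_2\le S\tau$. Hence
\[
\|z^1\|_2^2\le\|z^0\|_2^2-\gamma\tau\|z^0\|_2+S^2\tau^2 .
\]
If $\|z^0\|_2\ge d/2$, this gives $\|z^1\|_2\le\|z^0\|_2\le d$. Otherwise $\|z^1\|_2\le d/2+S\tau\le d$. The induction is complete. Thus $\|z\|_2\le2d$ at all times, and the claim follows from the choice of $d$.
\end{proof}

\begin{example}
Suppose that $\phi(z)$ is a nonzero multiple of $z^\mu$ on an interval $[\alpha,2\alpha]$, with $\mu\ne1$. Take $\beta=\alpha$ and $L=\lfloor3/|2-2^\mu|\rfloor+1$. Then Theorem~\ref{th:negative} applies whenever
\[
n\ge27+\frac{54}{|2-2^\mu|}.
\]
For the terminal surface $\dot e+|e|^{1/2}\sign(e)$, it applies with $120$ agents. The function $\phi_\eta$ in~\eqref{eq:phi} has $\mu=1/(1-\eta)$ for large arguments, and then $2^\mu-2\ge2\eta\ln2$. So, for large gains and switching among all trees with unit weights, the protocol of Example~\ref{ex:double}
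\[
\text{meets the deadline if }\ n\le\frac1{12\eta},\qquad
\text{and can fail to converge if }\ n\ge27+\frac{39}{\eta}.
\]
The order $1/\bar n$ in~\eqref{eq:eta} is therefore sharp for $r=2$.
\end{example}

\section{Application to predefined-time formation control}\label{sec:formation}

Let the position $z_i\in\mathbb R^p$ of agent $i$ obey $z_i^{(r)}=u_i$. The case $r=2$ describes vehicles controlled by force. A time-varying formation is specified by displacements $d^*_{ji}(t)=z_j^*(t)-z_i^*(t)$, where the functions $z_i^*$ are of class $C^r$. For each neighbor $j$, agent $i$ has access to $\hat e_{ij}=z_j-z_i-d_{ji}^*$ and to its first $r-1$ derivatives.

\begin{corollary}
Assume that the $r$-th derivative of each $d^*_{ji}$ is bounded by $\delta$ in the maximum norm. Let the network and the parameters be as in Theorem~\ref{th:main}, with $K=0$. Then the control
\[
u_i^c=\sum_{j=1}^na_{ij}(t)\,\Psi\Big(s_r\big(\hat e^c_{ij},\dot{\hat e}^c_{ij},\dots,(\hat e^c_{ij})^{(r-1)}\big)\Big),\qquad c=1,\dots,p,
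\]
gives $z_j(t)-z_i(t)=d^*_{ji}(t)$ for all $i,j$ and all $t\ge t_0+T_c$. It does not alter the motion of the centroid.
\end{corollary}

\begin{proof}
The coordinates of $z_i-z_i^*$ and their first $r-1$ derivatives obey~\eqref{eq:agent}, with $f=0$ and $\Delta_i=-(z_i^*)^{(r)}$. In these variables the control is~\eqref{eq:protocol}, so Theorem~\ref{th:main} applies. The statement about the centroid follows from $\sum_iu_i=0$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Identical controllable linear agents can reach average consensus in predefined time by autonomous, memoryless feedback of relative states, under arbitrary switching among finitely many connected undirected graphs. Matched Lipschitz nonlinearities and matched disturbances with known bounds are allowed. For double integrators at high gain, a fixed nonlinear surface cannot serve networks of all sizes, and the admissible rate of variation is of order $1/n$.

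The constants in~\eqref{eq:eta} and~\eqref{eq:gain} are exponential in the order $r$, and the gain $\kappa$ is not claimed to be the least possible. Theorem~\ref{th:negative} does not address small gains or protocols of a different structure. These questions remain open, as do the extensions to directed graphs and to relative output measurements.

\appendix
\section{Auxiliary inequalities}

\begin{lemma}\label{lem:G}
Let $y\in\mathbb R^n$.

\emph{(i)} $\osc y\le G(y)\le2\osc y$.

\emph{(ii)} If $M_U(y)=G(y)$, then $y_i-y_j\ge G(y)/n$ for all $i\in U$ and $j\notin U$.

\emph{(iii)} Let $u_i=\sum_jF_{ij}$, where $F_{ij}=-F_{ji}$. Suppose that, for a graph in $\mathcal F$ and a number $\mu\ge0$, we have $F_{ij}\le-\mu a_{ij}$ for all $i\in U$ and $j\notin U$. Then $M_U(u)\le-2\chi\mu$.
\end{lemma}

\begin{proof}
Put $g=G(y)/n$ and $\Sigma(W)=\sum_{i\in W}(y_i-\bar y)$. By~\eqref{eq:G},
\begin{equation}\label{eq:Sigma}
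\Sigma(W)\le\frac g2\,|W|\,(n-|W|)
\end{equation}
for every $W\subseteq\mathcal V$, including $W=\emptyset$ and $W=\mathcal V$.

(i) Applying~\eqref{eq:Sigma} to $\{i\}$ and to its complement gives $|y_i-\bar y|\le G(y)/2$, which proves the first inequality. The second holds because $M_U(y)$ is twice the difference between the means of $y$ on $U$ and on its complement.

(ii) Equality holds in~\eqref{eq:Sigma} for $W=U$. With $k=|U|$, it follows that
\begin{align*}
y_i-\bar y&=\Sigma(U)-\Sigma(U\setminus\{i\})\ge\frac g2(n-2k+1),\\
y_j-\bar y&=\Sigma(U\cup\{j\})-\Sigma(U)\le\frac g2(n-2k-1).
\end{align*}
Subtraction gives $y_i-y_j\ge g$.

(iii) The mean of $u$ is zero, and the terms with both indices in $U$ cancel. Hence $\sum_{i\in U}u_i\le-\mu\sum_{i\in U,\,j\notin U}a_{ij}$. Now use~\eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:max}
Let $V$ be the maximum of finitely many locally absolutely continuous functions $V_m$ on an interval. Then $V$ is locally absolutely continuous. For almost every $t$, $\dot V(t)=\dot V_m(t)$ for each $m$ with $V_m(t)=V(t)$.
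\end{lemma}

\begin{proof}
The first claim holds because the maximum is a Lipschitz function of its arguments. At almost every interior time, $V$ and all the $V_m$ are differentiable. If $V_m(t)=V(t)$ at such a time, then $V-V_m\ge0$ has a minimum at $t$, so its derivative vanishes there.
\end{proof}

\end{document}
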